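# Choosing the Hierarchy: Which Weighted Shapley Explanations of Tree Ensembles Are Attainable

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric interaction indices let an analyst encode a feature hierarchy through weights, and TreePII makes them cheap to compute for trees. We ask which explanations the analyst can obtain by choosing these weights. For weighted Shapley values, and for weighted Shapley interactions measured in the unit of the added feature, we give a topological criterion. If a target explanation pays no proper coalition exactly its worth, and the complex of coalitions it underpays is not contractible, then some weights produce it exactly. For almost every target, the Betti numbers of this complex bound the number of such weights from below. The theorem of Monderer, Samet and Shapley on the core comes from the case of an empty complex. For monotone 0/1 games, a nonzero interaction among a set of features allows the credit to be divided among them in any proportion, to any precision. For weighted votes, we determine the least number of weight vectors behind a regular positive explanation. Finally, after almost any pairwise perturbation of a game on at least three features, the explanation determines the weights only if the game is strictly convex or strictly concave.

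## 1 Introduction

Game-theoretic explanations of tree ensembles can now be computed quickly, including interactions of any order [1, 2]. TreePII, introduced by Choi and Choi [3], extends this to asymmetric indices. Each feature i receives a weight $c_i$ and joins coalitions along the path $p_i(t)=t^{c_i}$. Features with small weights act as context for features with large weights.

The weights come from the user, and [3] leaves their selection open. It is therefore important to know how much a selection can do. Consider a majority vote of three stumps. The weights $(1,1,1)$ give each feature one third of the credit, and so do the weights $(2,1,1)$. The weights $(100,1,10^4)$ give the first feature more than 98%. This suggests the question that we study: *for a fixed model and input, which explanations can be produced by choosing the hierarchy, and how many hierarchies produce each?*

The strongest general answer we know dates from 1992: every point of the core is a limit of weighted Shapley values [4]. It says nothing about the majority vote, whose core is empty. We go beyond the core by viewing the hierarchies that produce a target as the critical points of one function. Far from the origin, the topology of this function depends only on which coalitions the target underpays, and Morse theory converts that information into solutions.

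We make three contributions:

- For every game, we show that a target without ties is attainable whenever its complex of underpaid coalitions is not contractible. For regular targets, we bound the number of hierarchies from below and compute their signed count (Theorem 1).
- For monotone 0/1 games, we show that interacting features can be credited in any proportion, to any precision. We also count the hierarchies behind a certain target exactly, using a decision tree. For weighted votes, the count meets the lower bound (Theorems 2 and 3).
- We prove a converse to the uniqueness of weights in strictly convex games. It holds for almost every pairwise perturbation of any game on at least three features (Theorem 4).

## 2 Preliminaries

In this section, we define the explanations that we study and review what is known about their range.

### 2.1 Notations

Appendix A collects the main symbols.

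**Games.** Let $N=\{1,\dots,n\}$, with $n\ge2$ unless stated otherwise. A model, an input and a missing-feature convention define a game $g:2^N\to\mathbb R$. Its discrete derivatives are $\Delta_S(T)=\sum_{V\subseteq S}(-1)^{|S|-|V|}g(T\cup V)$ for $T\subseteq N\setminus S$. Its Möbius coefficients are $m(A)=\Delta_A(\emptyset)$. The multilinear extension is $G(\mathbf p)=\sum_A m(A)\prod_{i\in A}p_i$, and $G_S$ is its mixed partial derivative in the variables of S. For a vector $\mathbf c$, we write $c(A)=\sum_{i\in A}c_i$.

A game is *strictly convex* if every pairwise derivative $\Delta_{ij}(T)$ is positive, and *strictly concave* if every one is negative. The games $g^0(T)=g(T)$ and $g^1(T)=g(T\cup n)$ on $N\setminus n$ fix the last feature as absent or present.

**Complexes.** We write $\tilde\beta_k(K)$ for the reduced Betti numbers of a simplicial complex K over any fixed field, and $\tilde\chi(K)=\sum_k(-1)^k\tilde\beta_k(K)$. The complex with no vertices is not contractible, and it has $\tilde\beta_{-1}=1$.

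### 2.2 Feature Hierarchies and Weighted Interactions

A *hierarchy* is a vector $\mathbf c\in(0,\infty)^N$, considered up to a common factor. The Weighted Shapley Interaction Index of [3] is the Probabilistic Interaction Index (PII)

$$PII_{\mathbf c}(S)=\int_0^1G_S(t^{c_1},\dots,t^{c_n})\,dt .$$

This number changes when all weights are rescaled, so a unit must be chosen. We measure the weights in the unit of the feature being added. At first order, this gives

$$\phi_i(\mathbf c)=PII_{\mathbf c/c_i}(\{i\})=\int_0^1G_i(t^{\mathbf c})\,d(t^{c_i})=\sum_{A\ni i}m(A)\frac{c_i}{c(A)}. \tag{1}$$

This is the weighted Shapley value [5], in the integral form of Owen [6]. Its entries sum to $g(N)-g(\emptyset)$.

Higher orders reduce to Equation 1. For a context S, the game $T\mapsto\Delta_S(T)$ on $N\setminus S$ has multilinear extension $G_S$. Its weighted Shapley value is therefore the vector of interactions $PII_{\mathbf c/c_j}(S\cup j)$ for $j\notin S$. Every result below about arbitrary games applies to these vectors.

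Put $y_i=\log c_i$. The matrix $(\partial\phi_i/\partial y_j)$ is the Laplacian of the complete graph with edge weights

$$w_{ij}(\mathbf c)=\sum_{A\ni i,j}m(A)\frac{c_ic_j}{c(A)^2}=c_ic_j\int_0^1G_{ij}(t^{\mathbf c})\,t^{c_i+c_j-1}\log\frac1t\,dt. \tag{2}$$

Each $w_{ij}$ is a positive multiple of a pairwise PII on the same path. We call $\mathbf c$ *nondegenerate* if this Laplacian has rank $n-1$. The *index* of $\mathbf c$ is the number of its negative eigenvalues.

### 2.3 The Range of Weighted Values

Monderer, Samet and Shapley [4] proved that the weighted Shapley values of a game, together with their limits, cover its core. They also proved that the weights are unique for strictly convex games. Owen [7] observed that raising a weight can lower a value, and non-monotone responses to priorities have been reported in feature attribution [8]. In a different model, legislative bargaining, Kalandrakis [9] showed that proposal rights can produce any distribution of power.

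Our proofs use established tools. The signed count in Theorem 1 is a version of the degree of a presymplectic moment map, studied by Karshon and Tolman [10]. Detecting critical points through very low sublevel sets is the method of critical groups at infinity [11]. The connection between simplicial complexes and decision trees is due to Kahn, Saks and Sturtevant [12], and Forman [13] refined it to Betti numbers. We are not aware of an earlier application of these ideas to weighted values.

## 3 Attainable Explanations in Arbitrary Games

In this section, we state the general criterion. A *target* is a vector $\mathbf a$ with $a(N)=g(N)-g(\emptyset)$. It is *attainable* if $\phi(\mathbf c)=\mathbf a$ for some hierarchy. The excess of a coalition is

$$u(T)=g(T)-g(\emptyset)-a(T).$$

A coalition $\emptyset\ne T\subsetneq N$ is *underpaid* if $u(T)>0$ and *tied* if $u(T)=0$. The core consists of the targets that underpay no coalition.

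The *order complex* of a family of coalitions has these coalitions as vertices and their chains under inclusion as simplices. Let $K_{\mathbf a}$ be the order complex of the underpaid coalitions.

A target is *regular* if it has no ties and every hierarchy producing it is nondegenerate. By Sard's theorem, almost every target is regular.

**Theorem 1 (Attainable Explanations)** *Let g be any game and let $\mathbf a$ be a target without ties.*

*(a) If $K_{\mathbf a}$ is not contractible, then $\mathbf a$ is attainable.*

*(b) If $\mathbf a$ is regular, then finitely many hierarchies produce it. The number $M_k$ of those with index k satisfies*

$$M_k\ge\tilde\beta_{k-1}(K_{\mathbf a}),\qquad \sum_k(-1)^kM_k=-\tilde\chi(K_{\mathbf a}). \tag{3}$$

*Intuition of proof.* The vector $\phi-\mathbf a$ is the gradient of a function of $\log\mathbf c$. This function stays within a constant of a piecewise linear function whose negative region has the shape of $K_{\mathbf a}$. The whole space is contractible, so critical points must account for the difference. See Appendix B.2.

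The criterion uses only the signs of the excesses. It also handles ties, at the cost of a limit.

**Corollary 1 (Tied Targets)** *If some choice of tied coalitions, added to the underpaid ones, gives a non-contractible order complex, then $\mathbf a$ is a limit of attainable targets.*

For a point of the core, add none of the tied coalitions. The complex has no vertices, and we recover the main theorem of [4].

**Remark 1** *Theorem 1 also holds for $\phi_i=\int G_i\,dp_i$ along $p_i(t)=q_i(t^{c_i})$, where the $q_i$ are any fixed polynomials with $q_i(0)=0$ and $q_i(1)=1$. The complex does not depend on the $q_i$.*

## 4 Attainable Explanations in Monotone Classifiers

In this section, we consider *monotone 0/1 games*: nondecreasing games with values in $\{0,1\}$. Such a game arises from the hard prediction of a monotone model when missing features are replaced by a baseline that lies below the input. If g is nonconstant, a *positive target* is a probability vector with positive entries.

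### 4.1 Dividing the Credit among Interacting Features

For these games, the complex is the same for all positive targets. Define the simplicial complex

$$K_g=\{A\subseteq N: g(N\setminus A)=1\}.$$

Its faces are the sets of features that can be removed without changing the prediction.

**Theorem 2 (Every Division Is Attainable)** *Let g be a nonconstant monotone 0/1 game. If $K_g$ is not contractible, then every positive target is attainable. This holds in particular when the top-order interaction $m(N)$ is nonzero. In all cases, a regular positive target satisfies*

$$\sum_kM_k\ \ge\ \sum_k\tilde\beta_k(K_g)\ \ge\ |m(N)|,\qquad \sum_k(-1)^kM_k=m(N).$$

*Intuition of proof.* A positive target underpays exactly the proper coalitions of worth 1. Their order complex subdivides $K_g$, whose reduced Euler characteristic is $-m(N)$. See Appendix B.4.

The hypothesis can be read off the output of TreePII for a subset of the features.

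**Corollary 2 (Interacting Features)** *Let g be a monotone 0/1 game. Suppose that a nonempty set $R\subseteq N$ has a nonzero PII, for any path. Then every probability vector supported on R is a limit of explanations $\phi(\mathbf c)$ with integer weights.*

**Remark 2** *Theorem 2 extends to soft outputs. Suppose that $g'(\emptyset)=0$, $g'(N)=1$ and $|g'-g|\le\eta$. A target with all $a_i>\eta$ has no ties for $g'$, and it underpays the same coalitions in both games. So it is attainable for $g'$ whenever $K_g$ is not contractible.*

### 4.2 Counting Hierarchies with a Decision Tree

Build a decision tree for g that tests the features in the order $n,n-1,\dots,1$. Skip a feature whenever the remaining function does not depend on it. Let $\nu(g)$ be half the number of leaves at depth n. Equivalently, $\nu(g)=g(\{1\})-g(\emptyset)$ for $n=1$, and for $n\ge2$,

$$\nu(g)=\begin{cases}0&\text{if }g^0=g^1,\\ \nu(g^0)+\nu(g^1)&\text{otherwise.}\end{cases} \tag{4}$$

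**Theorem 3 (Exact Count)** *For every n, there is a positive target $\mathbf a^*$ with the following property. For each nonconstant monotone 0/1 game g on N, the target $\mathbf a^*$ is regular and exactly $\nu(g)$ hierarchies produce it.*

*Intuition of proof.* Give feature n a tiny share. It must then arrive almost first or almost last, so each solution comes from a solution for $g^1$ or $g^0$. See Appendix B.5.

Theorem 3 gives a necessary condition to set against Theorem 2. If every positive target is attainable, then the tree above has depth n for every ordering of the features.

The two conditions coincide for *weighted votes*, such as a thresholded sum of stumps that all favor the predicted class. Here $g(T)=1$ if and only if $\omega(T)\ge q$, where $0\le\omega_1\le\dots\le\omega_n$ and $0<q\le\omega(N)$. A *swing* of feature 1 is a set $T\subseteq N\setminus1$ with $g(T)=0$ and $g(T\cup1)=1$.

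**Corollary 3 (Weighted Votes)** *Let s be the number of swings of the lightest feature in a weighted vote. If $s=0$, no positive target is attainable. If $s>0$, every positive target is attainable, and the minimum number of hierarchies producing a regular positive target is exactly s.*

## 5 Recovering the Hierarchy from the Explanation

In this section, we return to real-valued games and ask when different hierarchies always give different explanations.

### 5.1 Identifiability

**Theorem 4 (Identifiability)** *Let $g_0$ be any game on $n\ge3$ features, and let*

$$g_\theta(T)=g_0(T)+\sum_{\{i,j\}\subseteq T}\theta_{ij}.$$

*For almost every $\theta\in\mathbb R^{\binom n2}$, the map $\phi$ of $g_\theta$ is injective on hierarchies if and only if $g_\theta$ is strictly convex or strictly concave.*

*Intuition of proof.* The Jacobian determinant of an injective map cannot change sign. Sending weights to zero or infinity passes this property down to games on three features, where it can be analyzed directly. See Appendix B.6.

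**Remark 3** *An ensemble of depth D has $m(A)=0$ for $|A|>D$. By Fubini's theorem, the equivalence holds for almost every game in this linear space, for each $D\ge2$. Exceptions exist: $G=p_1p_2-p_2p_3$ is neither convex nor concave, but $\phi_1$ and $\phi_3$ determine $c_1/c_2$ and $c_3/c_2$.*

### 5.2 Comparison against the Core Theorem

Table 1 compares the results with [4].

Table 1: What is known about the map from hierarchies to explanations.

| Question | Monderer, Samet and Shapley [4] | This paper |
|---|---|---|
| Targets reached, allowing limits | The core | Every target without ties whose complex is not contractible, and tied targets as in Corollary 1 |
| Weighted votes with no irrelevant feature | None, unless some feature has a veto | All positive targets |
| Hierarchies per target | One, in the interior of the core of a strictly convex game | At least the total reduced Betti number, for regular targets in any game |
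| Injectivity | Holds under strict convexity | Generically requires strict convexity or concavity ($n\ge3$) |

## 6 Applications

In this section, we apply the results to four small classifiers.

**Majority.** For the majority of $2r+1$ features, $s=\binom{2r}{r}$. Every positive target is attainable, and each regular one has at least $\binom{2r}{r}$ hierarchies. For three features, the equal split is produced by $(1,1,1)$, which has index 0, and by the three permutations of $(2,1,1)$, which have index 1. Their signed count is $1-3=m(N)$.

**A vote with no top-order interaction.** Take $\omega=(1,1,1,2)$ and $q=3$. The complex $K_g$ is a circle together with an isolated point, so $m(N)=0$. The signed count gives no information here, but every positive target is attainable and $s=2$.

**Parity.** Let n be odd and $g(T)=|T|\bmod2$. A probability vector with positive entries has no ties and underpays exactly the proper coalitions of odd size. For this rank-selected poset, $|\tilde\chi|$ is the number $E_n$ of alternating permutations [14, Section 3.13]. By Theorem 1, every such vector is attainable, and each regular one has at least $E_n\sim2(2/\pi)^{n+1}n!$ hierarchies.

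**A classifier that resists.** Let g be $z_1z_2\vee z_2z_3\vee z_3z_4$, where $z_i$ indicates that feature i is present. Its complex is a path, hence contractible. Testing features 2 and 3 first gives $\nu=0$, so some positive target is unattainable. Testing feature 1 first gives $\nu=2$, so another positive target has exactly two hierarchies. Thus the condition in Theorem 1(a) is sufficient but not necessary.

## 7 Conclusion

We studied how much freedom a feature hierarchy leaves to the person who chooses it. The core is one case of a topological criterion that applies to every game and also counts solutions. In monotone classifiers, a nonzero interaction is enough to let the hierarchy approximate any division of credit among the features involved. In a generic model with both synergy and redundancy, the hierarchy cannot always be recovered from its explanation.

## Limitations

We do not characterize the attainable set of every game. All results use the unit fixed in Equation 1, and we make no claim about the vector of indices $PII_{\mathbf c}$ taken in one common unit. Section 4 requires monotone 0/1 games, or games close to them, which the path-dependent convention generally does not produce. For a single tree of depth D, Corollary 2 concerns at most D features at a time. Finally, we give neither an efficient algorithm for finding the weights nor a bound on their ratios.

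## Broader Impact

An analyst who tunes a hierarchy after seeing its output may be able to obtain a desired explanation. When weighted explanations are used in an audit, the weights should be fixed in advance and reported.

## A Table of Notations

Table 2: Main symbols.

| Notation | Description |
|---|---|
| $g,\ G,\ m(A)$ | Game, multilinear extension, Möbius coefficient |
| $g^0,\ g^1$ | The game with feature n absent or present |
| $\mathbf c,\ \phi(\mathbf c),\ \phi(T)$ | Hierarchy, its explanation, total credit of T |
| $\mathbf a,\ u(T)$ | Target, excess of T |
| $K_{\mathbf a},\ K_g$ | Complexes of underpaid coalitions and of removable sets |
| $w_{ij}$ | Edge weights of the Jacobian of $\phi$ |
| $M_k$ | Number of hierarchies of index k producing the target |
| $\nu(g)$ | Half the number of leaves at depth n in the ordered tree |

## B Full Proofs

### B.1 Tools

Let $C=n\sum_{A\ne\emptyset}|m(A)|$.

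**Lemma 1 (Separation)** *If $\emptyset\ne T\subsetneq N$ and $c_i\le\rho c_j$ for all $i\in T$ and $j\notin T$, then $|\phi(T)-g(T)+g(\emptyset)|\le C\rho$.*

*Proof.* By Equation 1, $\phi(T)=\sum_{A\neq\emptyset} m(A)\,c(A\cap T)/c(A)$. The sets $A\subseteq T$ contribute $g(T)-g(\emptyset)$. Every other A contains a feature outside T, so its ratio is at most $n\rho$. ∎

We use the following form of Morse theory [15]. Let $\Psi$ be a smooth function on a Euclidean space, with gradient bounded away from zero outside a compact set. This implies the Palais–Smale condition. Write $\Psi^b=\{\Psi\le b\}$.

- **(M1)** If there is no critical value in $[b,b']$, where $b'\le\infty$, then $\Psi^b$ is a deformation retract of $\Psi^{b'}$.
- **(M2)** Suppose that $b<b'$ are regular values and all critical points between them are nondegenerate. Up to homotopy, $\Psi^{b'}$ is obtained from $\Psi^b$ by attaching one k-cell for each of these points of index k.

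### B.2 Proof of Theorem 1

**The potential.** Identify hierarchies with $E=\{\mathbf y:\sum_i y_i=0\}$ through $\mathbf c=e^{\mathbf y}$. Define

$$\Psi(\mathbf y)=\sum_{A\ne\emptyset}m(A)\log\sum_{i\in A}e^{y_i}-\mathbf a\cdot\mathbf y,\qquad h(\mathbf y)=\sum_{A\ne\emptyset}m(A)\max_{i\in A}y_i-\mathbf a\cdot\mathbf y .$$

Both functions are unchanged by adding a constant to all coordinates, and $|\Psi-h|\le C$. By Equation 1, $\nabla\Psi=\phi-\mathbf a$. The critical points of $\Psi$ are therefore the hierarchies producing $\mathbf a$. Its Hessian is the Laplacian in Equation 2.

**The gradient at infinity.** Let $\ell=\max_i y_i-\min_i y_i$. Two consecutive sorted coordinates differ by at least $\ell/(n-1)$. Let T be the features below this gap. Lemma 1 gives

$$|\phi(T)-a(T)|\ge|u(T)|-Ce^{-\ell/(n-1)}.$$

There are no ties, so $\nabla\Psi$ is bounded away from zero outside a compact set. In particular, the critical set is compact. Fix $b>C$ such that all critical values lie in $(-b,b)$.

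**Sublevel sets of h.** For $\emptyset\ne T\subsetneq N$, put

$$\lambda_T(\mathbf y)=\max\Big\{0,\ \min_{j\notin T}y_j-\max_{i\in T}y_i\Big\}.$$

The sets with $\lambda_T>0$ form a chain, and $\mathbf y$ equals $-\sum_T\lambda_T\mathbf 1_T$ up to a constant. Hence $\mathbf y\mapsto\lambda$ is a homeomorphism from E onto the set of nonnegative vectors supported on a chain.

Sort the coordinates as $y_{\pi_1}\le\dots\le y_{\pi_n}$, and let $T_r=\{\pi_1,\dots,\pi_r\}$. Group each A by the first r with $A\subseteq T_r$. Summation by parts, with $u(\emptyset)=u(N)=0$, gives

$$h(\mathbf y)=\sum_{r=1}^n y_{\pi_r}\big(u(T_r)-u(T_{r-1})\big)=-\sum_T\lambda_T(\mathbf y)\,u(T).$$

Fix $d>0$. On $\{h\le-d\}$, shrink to zero every $\lambda_T$ with $u(T)<0$. This never increases h. Then rescale radially until $h=-d$. We obtain a deformation retraction onto the vectors supported on a chain of underpaid coalitions with $\sum_T\lambda_Tu(T)=d$. This set is homeomorphic to $K_{\mathbf a}$. Radial rescaling also shows that $\{h\le-d'\}\subseteq\{h\le-d\}$ is a homotopy equivalence for $d'>d$.

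**Sublevel sets of $\Psi$.** Since $|\Psi-h|\le C$,

$$\Psi^{-b-2C}\subseteq\{h\le-b-C\}\subseteq\Psi^{-b}\subseteq\{h\le-b+C\}.$$

The inclusion of the first set in the third is a homotopy equivalence by (M1). The inclusion of the second in the fourth is one by the previous paragraph. The middle inclusion thus has a left and a right homotopy inverse, and so $\Psi^{-b}\simeq K_{\mathbf a}$.

**Conclusion.** If $\Psi$ has no critical point, then (M1) retracts E onto $\Psi^{-b}$, and $K_{\mathbf a}$ is contractible. This proves (a).

If $\mathbf a$ is regular, the critical points are isolated and form a compact set, so there are finitely many. By (M1), $\Psi^b$ is contractible. The exact sequence of the pair gives

$$H_k(\Psi^b,\Psi^{-b})\cong\tilde H_{k-1}(K_{\mathbf a}).$$

By (M2), the left side is the homology of a chain complex with $M_k$ generators in degree k. Equation 3 follows. ∎

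### B.3 Proof of Corollary 1 and Remark 1

**Corollary 1.** Raise g by $\varepsilon$ on the chosen tied coalitions, and lower it by $\varepsilon$ on the other tied coalitions. By Theorem 1, some hierarchy produces $\mathbf a$ in the new game. The perturbation changes each $G_i$ by at most $2\varepsilon$ on the unit cube. Since $d(t^{c_i})$ is a probability measure, the same hierarchy produces a vector within $2\varepsilon$ of $\mathbf a$, coordinatewise, in the original game. ∎

**Remark 1.** Expand $G(q_1(s_1),\dots,q_n(s_n))=g(\emptyset)+\sum_{\alpha\ne0}m_\alpha\mathbf s^\alpha$. Then

$$\phi_i=\sum_{\alpha\neq0} m_\alpha\frac{\alpha_ic_i}{\alpha\cdot\mathbf c}.$$

The conditions on the $q_i$ imply that the $m_\alpha$ with support A sum to $m(A)$. Use the potential $\sum_{\alpha\neq0} m_\alpha\log(\alpha\cdot e^{\mathbf y})-\mathbf a\cdot\mathbf y$. The function h is unchanged. Lemma 1 and the bound on $|\Psi-h|$ hold with a different constant, so the proof in B.2 applies. ∎

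### B.4 Proof of Theorem 2 and Corollary 2

**Theorem 2.** A positive target has $0<a(T)<1$ for $\emptyset\ne T\subsetneq N$. Hence there are no ties, and T is underpaid exactly when $g(T)=1$. Complementation reverses inclusion and maps these coalitions onto the nonempty faces of $K_g$. So $K_{\mathbf a}$ is the barycentric subdivision of $K_g$. Moreover,

$$-\tilde\chi(K_g)=\sum_{A\in K_g}(-1)^{|A|}=\sum_{T\subseteq N}(-1)^{n-|T|}g(T)=m(N).$$

A contractible complex has $\tilde\chi=0$. All claims now follow from Theorem 1. ∎

**Corollary 2.** A PII of R is an average of the numbers $\Delta_R(T)$, so $\Delta_R(T)\ne0$ for some $T\subseteq N\setminus R$. The game $g'(U)=g(T\cup U)$ on R is monotone and has a nonzero top-order interaction. By Theorem 2, any positive probability vector on R is produced in $g'$ by some weights $\mathbf c'$. This is immediate if $|R|=1$.

Extend $\mathbf c'$ by weight $\delta$ on T and weight $1/\delta$ outside $T\cup R$. The Möbius coefficients of $g'$ are $\sum_{V\subseteq T}m(B\cup V)$ for $B\subseteq R$. By Equation 1, the entries of $\phi$ on R therefore converge to the chosen vector as $\delta\to0$. The remaining entries are nonnegative and the total is 1, so they converge to zero.

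Finally, positive vectors are dense in the simplex on R, rational weights are dense, and $\phi$ is continuous and invariant under scaling. ∎

### B.5 Proof of Theorem 3 and Corollary 3

**Theorem 3.** We prove by induction that, for every monotone 0/1 game, the equation $\phi(\mathbf c)=\mathbf a^*$ has exactly $\nu(g)$ solutions and that all are nondegenerate. Constant games are included, since they have $\phi=0$ and $\nu=0$. For $n=1$, take $\mathbf a^*=(1)$.

Let $\mathbf a'$ work for $n-1$ features, and put $\mathbf a^\varepsilon=((1-\varepsilon)\mathbf a',\varepsilon)$. There are finitely many games, so it suffices to treat one game for all small $\varepsilon>0$.

If $g^0=g^1$, then $\phi_n=0$ and there is no solution, as required. Otherwise, $G_n>0$ on the open cube, so $\phi_n>0$ for every hierarchy. Write $\mathbf c=(\mathbf c',c_n)$ with $c'(N\setminus n)=1$, and let $\phi'$ be the first $n-1$ entries of $\phi$.

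By Equation 1, $\phi$ extends analytically across $\sigma=0$ in each of the charts $\sigma=1/c_n$ and $\sigma=c_n$. At $\sigma=0$, the vector $\phi'$ is the explanation of $g^0$ or $g^1$, respectively. Call $(\mathbf c',0)$ a *boundary solution* if this explanation equals $\mathbf a'$. By induction, the two charts contain $\nu(g^0)+\nu(g^1)$ boundary solutions in total.

*Solutions accumulate only at boundary solutions.* Take a sequence of solutions with $\varepsilon\to0$. Suppose that $\mathbf c'$ leaves every compact subset of the open simplex. Along a subsequence, there is a set $\emptyset\ne T\subsetneq N\setminus n$ such that $\gamma_-/\gamma_+\to0$, where $\gamma_-$ is the largest weight in T and $\gamma_+$ is the smallest weight in $N\setminus(T\cup n)$.

Compare $c_n$ with $\sqrt{\gamma_-\gamma_+}$. Either T or $T\cup n$ then satisfies Lemma 1 with $\rho=\sqrt{\gamma_-/\gamma_+}$, so its credit approaches $\{0,1\}$. But the credit of each of these sets tends to $a'(T)\in(0,1)$, a contradiction.

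Thus $\mathbf c'$ stays in a compact set. Since $\phi_n\to0$ and $\phi_n$ is positive at every hierarchy, $c_n$ can accumulate only at 0 or $\infty$. By continuity, every accumulation point is a boundary solution.

*Each boundary solution contributes exactly once.* At a boundary solution, $\phi_n=0$. Near it, define $F=\phi'/(1-\phi_n)$, whose entries sum to 1. The equation $\phi=\mathbf a^\varepsilon$ becomes

$$F=\mathbf a',\qquad \phi_n=\varepsilon.$$

By induction, the derivative $D_{\mathbf c'}F$ is invertible at the boundary solution, as a map between the tangent spaces of the two simplices. The implicit function theorem shows that $F=\mathbf a'$ locally defines an analytic curve $\mathbf c'(\sigma)$.

The function $\psi(\sigma)=\phi_n(\mathbf c'(\sigma),\sigma)$ is analytic, vanishes at 0, and is positive for $\sigma>0$. Its first nonzero Taylor coefficient is therefore positive, and $\psi'>0$ on some interval $(0,\sigma_0)$. For small $\varepsilon$, exactly one point of this interval satisfies $\psi(\sigma)=\varepsilon$. At that point, the Jacobian determinant of $(F,\phi_n)$ is $\det(D_{\mathbf c'}F)\,\psi'(\sigma)\ne0$, so the solution is nondegenerate.

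The total number of solutions is $\nu(g^0)+\nu(g^1)=\nu(g)$. ∎

**Corollary 3.** If $s=0$, then $\phi_1=0$ for every hierarchy. Suppose that $s>0$. We have $K_g=\{A:\omega(A)\le\omega(N)-q\}$, and we compute its homology by the near-cone argument of [16].

If $\{1\}\notin K_g$, then $K_g$ has no vertices and $s=1=\tilde\beta_{-1}$. Otherwise, the subcomplex $Q=\{A:A\cup1\in K_g\}$ is a cone. The faces A outside Q correspond to the swings through $T=N\setminus(A\cup1)$. Since feature 1 is lightest, $A\setminus j\in Q$ for every $j\in A$. Contracting Q shows that $K_g$ is homotopy equivalent to a wedge of s spheres.

In both cases, the total reduced Betti number is s. Theorem 2 gives attainability and the lower bound.

The number of swings of feature 1 is additive over $g^0$ and $g^1$, so Equation 4 gives $\nu(g)\le s$. Theorem 3 then supplies a regular positive target with at most s hierarchies. ∎

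### B.6 Proof of Theorem 4

If g is strictly convex, then $G_{ij}>0$, and Equation 2 gives $w_{ij}>0$. The potential $\Psi$ is then strictly convex on E, so its gradient is injective. This is the uniqueness result of [4]. The strictly concave case follows by changing signs. We now prove the converse.

**Reduction to a sign condition.** By the matrix-tree theorem, the Jacobian determinant of $(y_1,\dots,y_{n-1})\mapsto(\phi_1,\dots,\phi_{n-1})$, with $y_n$ fixed, is

$$W_g(\mathbf c)=\sum_{\tau}\prod_{\{i,j\}\in\tau}w_{ij}(\mathbf c),$$

where $\tau$ ranges over the spanning trees on N. A continuous injection of $\mathbb R^{n-1}$ into itself either preserves orientation everywhere or reverses it everywhere. If $\phi$ is injective, $W_g$ therefore does not take both a positive and a negative value.

Call g *stable* if this sign condition holds for g and for all sufficiently small perturbations of its coefficients $m(\{i,j\})$.

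The set of $\theta$ for which $\phi$ is injective is semialgebraic by the Tarski–Seidenberg theorem, so its boundary has measure zero [17]. Each equation $\Delta_{ij}(T)=0$ defines a hyperplane in $\theta$. It therefore suffices to show that a stable game with all $\Delta_{ij}(T)\ne0$ is strictly convex or strictly concave.

**Stability passes to $g^0$ and $g^1$.** Fix $\mathbf c'$. As $c_n\to\infty$, the weights $w_{ij}$ with $i,j<n$ converge to those of $g^0$, and $w_{in}=O(1/c_n)$. As $c_n\to0$, they converge to those of $g^1$, and $w_{in}=O(c_n)$. In both limits, only the spanning trees in which n is a leaf contribute at first order. Equation 2 gives

$$\lim_{c_n\to\infty}c_nW_g=Y^0\,W_{g^0},\qquad \lim_{c_n\to0}\frac{W_g}{c_n}=Y^1\,W_{g^1}, \tag{5}$$

where, with B ranging over the nonempty subsets of $N\setminus n$,

$$Y^0=\sum_Bm(B\cup n)\,c(B),\qquad Y^1=\sum_B\frac{m(B\cup n)}{c(B)}.$$

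Let g be stable. Suppose that, for some $e\in\{0,1\}$, an arbitrarily small pairwise perturbation makes $W_{g^e}$ take both signs. Apply the same perturbation to g.

The function $W_{g^e}$ is analytic and not identically zero on a connected domain. The closures of its positive and negative sets cover the domain, so they meet at some point $\mathbf c^*$. An arbitrarily small change in $m(\{1,n\})$ makes $Y^e(\mathbf c^*)\ne0$ and leaves $W_{g^e}$ unchanged. Now $Y^eW_{g^e}$ takes both signs near $\mathbf c^*$. By Equation 5, so does $W_g$, contradicting stability.

Relabeling and repeating shows that every three-feature game $U\mapsto g(T\cup U)$, with $U\subseteq\{i,j,k\}$ and T disjoint from $\{i,j,k\}$, is stable.

**Three features.** For such a game, write $\alpha_{ij}$ for its pair coefficients and $\gamma$ for its triple coefficient. Its six pairwise derivatives are $\alpha_{ij}$ and $\alpha_{ij}+\gamma$, and all are nonzero.

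By Equation 5, W has the sign of $\alpha_{ij}(\alpha_{jk}+\gamma)$ when $c_i\ll c_j\ll c_k$. These six products must have the same sign. Hence the three $\alpha_{ij}$ share a sign, and so do the three $\alpha_{ij}+\gamma$.

Suppose that the two signs differ. Negating the game if necessary, we may assume $\alpha_{ij}>0>\alpha_{ij}+\gamma$. Then W is negative somewhere, and $\rho_{ij}=\sqrt{\alpha_{ij}/|\gamma|}$ lies in $(0,1)$. Put $Z=\sum_{i<j}(1-\rho_{ij})$. After an arbitrarily small pairwise perturbation, $Z\ne1$.

Choose $c_k=(1-\rho_{ij})/Z$ whenever i, j, k are the three features. These weights sum to 1, and

$$w_{ij}=c_ic_j|\gamma|\left(\frac{\rho_{ij}^2}{(1-c_k)^2}-1\right).$$

This has the sign of $\rho_{ij}-1+c_k=(1-\rho_{ij})(1/Z-1)$. All three edge weights thus have the same nonzero sign, which gives

$$W=w_{12}w_{13}+w_{12}w_{23}+w_{13}w_{23}>0.$$

This contradicts stability. So all six pairwise derivatives have the same sign.

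**Conclusion.** We have shown that $\Delta_{ij}(T)$, $\Delta_{ij}(T\cup k)$ and $\Delta_{ik}(T)$ always have the same sign. Removing the elements of T one at a time, and then changing the pair one feature at a time, connects every pairwise derivative to $\Delta_{12}(\emptyset)$. Therefore g is strictly convex or strictly concave. ∎
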